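\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\me}{\mu_{\varepsilon}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\LF}{\mathrm{LF}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{INAR processes with geometric marginals and innovations:\\ linear fractional thinning generically stops at order two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Guerrero, Barreto-Souza and Ombao prescribed geometric marginal and innovation distributions for a first-order INteger-valued AutoRegressive (INAR) process, and found that the operator must be a linear fractional thinning. We study how far this extends to several independently thinned lags. For every finite lag set not of the form $\{d\}$ or $\{d,2d\}$, we prove that no linear fractional operators give geometric marginals and innovations, unless the mean and the autoregressive coefficients lie on an algebraic hypersurface. Exceptional parameters occur at every order. At order two we give explicit operators whenever the innovation mean is at least $\alpha_1\alpha_2$, the product of the coefficients. Off a hypersurface, these are the only linear fractional operators that work, and the condition on the mean is necessary for that class. Arbitrary operators cannot lower this threshold by more than a factor $1+\alpha_2/\rho_1$, where $\rho_1$ is the lag-one autocorrelation. The results extend to negative binomial marginals and innovations with a common shape parameter.
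\end{abstract}

\section{Introduction}\label{sec:intro}

A model for a time series of counts is easier to interpret and to check when its marginal distribution is known. For INteger-valued AutoRegressive (INAR) processes, this distribution depends on the thinning operator and on the innovations, and it is rarely available in closed form. Guerrero, Barreto-Souza and Ombao \cite{GBO} proposed to choose the marginal and the innovation distributions first, and then to solve for the operator. Taking both to be geometric, they obtained the Geo-INAR(1) process. Its counting variables are zero-modified geometric, that is, their probability generating function (pgf) is linear fractional.

The first-order case is now well understood. The published version of \cite{GBO} also treats negative binomial distributions. Bouzar \cite{Bouzar23} identified both processes with earlier models \cite{AB94} and removed a restriction on their parameters. The same processes appear in the classification of Wolpert and Brown \cite{WB}, and related bivariate specifications are studied by Lu and Sun \cite{LuSun}. Linear fractional operators, which include binomial thinning and the negative binomial thinning of \cite{Ristic09}, are treated in general by Aly and Bouzar \cite{AB17}.

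Much less is known at higher orders. The standard INAR($p$) process, due to Du and Li \cite{DuLi} and extended to general operators by Latour \cite{Latour}, adds independent thinnings of the last $p$ observations. It has the conditional mean and the autocorrelations of an AR($p$) process. Likelihood inference for it is well developed \cite{Joe19,KC}, but its marginal distribution is a recognized difficulty; see \cite{KongLund}, and \cite{SW} for random fields. The usual remedies change the model. One can make the thinnings dependent \cite{AA90}, or thin a single randomly selected lag at each time \cite{ZhuJoe,Weiss08,Nastic12}.

The approach of \cite{GBO} suggests another remedy, which is to keep the Du--Li recursion and solve for the operators. The aim of this paper is to find out how far this can be carried within the linear fractional class. Write $\mu$ for the marginal mean, $\me$ for the innovation mean, and $\alpha_k$ for the coefficient of lag $k$.

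The main result, Theorem \ref{thm:main}, covers every finite set of lags and all parameters $(\mu,\ba)$ outside the zero set of a nonzero polynomial. For such parameters, linear fractional operators giving geometric marginals and innovations exist in exactly two situations: there is a single lag, or the lags are $d$ and $2d$ and $\me\ge\alpha_d\alpha_{2d}$. The operators are then unique. In particular, when $p\ge3$, almost no parameter of the INAR($p$) model can be realized. An exceptional set must be excluded, since there are special solutions of every order.

The second situation gives an explicit Geo-INAR(2) process with three free parameters. We know of no earlier Du--Li process with closed-form marginal and innovation distributions in which the mean and both coefficients vary freely. We also prove lower bounds on the mean that hold for all operators.

The proof of the main result passes to a limit of large mean and weak dependence. In that limit, a solution would force a sequence of sets, defined by iterated rational maps, to tile a half-line. Comparing two orbits through a pole shows that an interval is left uncovered, unless the lags are $d$ and $2d$.

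The remaining sections are arranged in the following way. Section \ref{sec:model} sets up the problem and constructs the Geo-INAR(2) process. Section \ref{sec:prop} gives its basic properties. Section \ref{sec:limits} states the main theorem and the lower bounds, which are proved in Appendix \ref{sec:proofs}.

\section{Higher-order INAR processes}\label{sec:model}

Let $A$ be a finite nonempty set of positive integers, the lags, and let $p=\max A$. We consider stationary solutions of
\begin{equation}\label{eq:process}
X_t=\sum_{k\in A}\bm\theta_k\star X_{t-k}+\varepsilon_t,\qquad
\bm\theta_k\star X_{t-k}=\sum_{i=1}^{X_{t-k}}G_{k,t,i}.
\end{equation}
The variables $G_{k,t,i}$ and $\varepsilon_t$ take values in $\{0,1,2,\dots\}$ and are mutually independent, and those with time index $t$ are independent of $\{X_s\}_{s<t}$. The innovations have pgf $\Psi_\varepsilon$ and a finite positive mean. The counting variables $G_{k,t,i}$ are copies of a variable $G_k$ with pgf $\Psi_k$. Throughout, we assume that
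\[
\alpha_k:=E(G_k)>0\quad(k\in A),\qquad b:=1-\sum_{k\in A}\alpha_k>0,
\]
and we write $\ba=(\alpha_k)_{k\in A}$. For $k\notin A$ we put $\Psi_k\equiv1$ and $\alpha_k=0$. Define
\[
S(x)=\big(x_2\Psi_1(x_1),\dots,x_p\Psi_{p-1}(x_1),\Psi_p(x_1)\big).
\]
The next lemma is a standard fact about branching processes with immigration.

\begin{lemma}\label{lem:product}
The Markov chain $Y_t=(X_t,\dots,X_{t-p+1})$ has exactly one stationary distribution. Its pgf is the only pgf $\Phi$ satisfying
\begin{equation}\label{eq:fixed}
\Phi(x)=\Psi_\varepsilon(x_1)\,\Phi(S(x)),\qquad x\in[0,1]^p.
\end{equation}
The marginal pgf is $\Psi_X(s)=\prod_{n\ge0}\Psi_\varepsilon(F_n(s))$, where $F_n\equiv1$ for $n<0$, $F_0(s)=s$, and $F_n=\prod_{k\in A}\Psi_k(F_{n-k})$ for $n\ge1$.
\end{lemma}

\begin{proof}
In multi-index notation, Eq.~\eqref{eq:process} gives
\begin{equation}\label{eq:onestep}
E(x^{Y_t}\mid Y_{t-1})=\Psi_\varepsilon(x_1)\,S(x)^{Y_{t-1}},
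\end{equation}
so Eq.~\eqref{eq:fixed} expresses stationarity. On $[0,1]^p$ we have $\bm1-S(x)\le M(\bm1-x)$ coordinatewise, where
\begin{equation}\label{eq:M}
My=(y_2+\alpha_1y_1,\dots,y_p+\alpha_{p-1}y_1,\alpha_py_1).
\end{equation}
The characteristic polynomial of $M$ is $\lambda^p-\sum_k\alpha_k\lambda^{p-k}$. Its roots lie in the open unit disc whenever $\sum_k|\alpha_k|<1$. Hence $S^n(x)\to\bm1$ uniformly and at a geometric rate. For every initial distribution, the pgf of $Y_t$ therefore converges uniformly to $\prod_{n\ge0}\Psi_\varepsilon(S^n(x)_1)$. Finally, the first coordinate of $S^n(s,1,\dots,1)$ is $F_n(s)$.
\end{proof}

For $r,\mu>0$, let $\NB(r,\mu)$ be the distribution with pgf $[1+\mu(1-s)]^{-r}$. It has mean $r\mu$ and variance $r\mu(1+\mu)$, and it is geometric when $r=1$. If the marginals are $\NB(r,\mu)$ and the innovations are $\NB(r,\me)$, then taking means in Eq.~\eqref{eq:process} gives $\me=b\mu$. From now on $\me$ denotes this number.

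\begin{definition}
Operators with means $\ba$ \emph{realize} $(\mu,\ba)$ if $\NB(r,\me)$ innovations in Eq.~\eqref{eq:process} produce $\NB(r,\mu)$ marginals.
\end{definition}

By Lemma \ref{lem:product}, this is equivalent to
\begin{equation}\label{eq:realize}
\prod_{n\ge0}\big[1+\me(1-F_n(s))\big]=1+\mu(1-s),\qquad 0\le s\le1.
\end{equation}
Thus the definition does not depend on $r$. Dividing all lags by a common divisor $d$ does not affect it either, because $F_n\equiv1$ unless $d$ divides $n$.

For $0<\alpha<1$, the \emph{linear fractional operator} $\LF(\alpha,\nu)$ has counting pgf
\[
\Psi_G(s)=1-\frac{\alpha(1-s)}{1+\nu(1-s)} .
\]
Here $E(G)=\alpha$ and $E(G(G-1))=2\alpha\nu$, so $\nu\ge0$ is necessary. It is also sufficient: $G$ is positive with probability $\alpha/(1+\nu)$, and $P(G=i\mid G>0)=\nu^{i-1}/(1+\nu)^i$. Binomial thinning is the case $\nu=0$, and negative binomial thinning is the case $\nu=\alpha$.

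\begin{example}\label{ex:one}
Let $A=\{1\}$. Solving Eq.~\eqref{eq:fixed} for $\Psi_1$ shows that every $(\mu,\alpha_1)$ is realized by exactly one operator, namely $\LF(\alpha_1,\me)$. This is the construction of \cite{GBO}.
\end{example}

With two lags, the marginal distribution no longer specifies the function $\Phi$ in Eq.~\eqref{eq:fixed}. We take for $\Phi$ the joint pgf of two consecutive observations of the first-order model.

\begin{proposition}\label{prop:two}
Let $A=\{1,2\}$ and $\me\ge\alpha_1\alpha_2$. Put
\begin{equation}\label{eq:nu}
\nu_1=\frac{\me-\alpha_1\alpha_2}{1-\alpha_2},\qquad \nu_2=\me .
\end{equation}
Then $\LF(\alpha_1,\nu_1)$ and $\LF(\alpha_2,\nu_2)$ realize $(\mu,\ba)$. With $\rho=\alpha_1/(1-\alpha_2)$ and $\eta=(1-\rho)\mu-\rho$, the stationary pgf of $(X_t,X_{t-1})$ is $D^{-r}$, where
\begin{equation}\label{eq:D}
D(x,y)=1+\mu\big[(1-x)+(1-y)+\eta(1-x)(1-y)\big].
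\end{equation}
\end{proposition}

\begin{proof}
Both operators exist, since $\nu_1,\nu_2\ge0$. Put $u=1-x$ and $\lambda=(1-\rho)\mu$. From $b=(1-\alpha_2)(1-\rho)$ we get $\me=(1-\alpha_2)\lambda$ and $\eta=(\me-\alpha_1)/(1-\alpha_2)$. Therefore
\begin{equation}\label{eq:ids}
\me+\lambda\alpha_2=\lambda,\qquad \me+\eta\alpha_2=\nu_1=\eta+\alpha_1,\qquad 1+\eta=(1-\rho)(1+\mu).
\end{equation}
The last identity gives
\begin{equation}\label{eq:D2}
D(x,y)=(1+\mu)(1+\lambda u)-\mu y(1+\eta u).
\end{equation}
This equals $(1+\lambda u)[1+\mu(1-y\Psi_G(x))]$ for the counting pgf $\Psi_G$ of $\LF(\rho,\lambda)$. So $D^{-r}$ is a pgf, namely that of two consecutive observations in Example \ref{ex:one} with coefficient $\rho$.

Let $g=1-\Psi_2(x)=\alpha_2u/(1+\me u)$, and note that $\Psi_1(x)=(1+\eta u)/(1+\nu_1u)$. By the symmetry of $D$ and Eqs.~\eqref{eq:ids} and \eqref{eq:D2},
\begin{align*}
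(1+\me u)\,D\big(y\Psi_1(x),\Psi_2(x)\big)
&=(1+\me u)\big[(1+\mu)(1+\lambda g)-\mu y\Psi_1(x)(1+\eta g)\big]\\
&=(1+\mu)(1+\lambda u)-\mu y\Psi_1(x)(1+\nu_1u)=D(x,y).
\end{align*}
Hence $D^{-r}$ solves Eq.~\eqref{eq:fixed}. Setting $y=1$ gives the marginal distribution.
\end{proof}

\begin{definition}[Geo-INAR(2) process]
The stationary process of Proposition \ref{prop:two} with $r=1$ is called the Geo-INAR(2) process with parameters $(\mu,\alpha_1,\alpha_2)$.
\end{definition}

At every higher order there are solutions in which the coefficients are tied to the mean.

\begin{example}\label{ex:special}
Let $A=\{1,\dots,p\}$ and suppose that $\alpha_1=\dots=\alpha_{p-1}=\me$. This leaves two free parameters. Use the operators $\LF(\alpha_k,\me)$, and put $L(x)=1+\mu\sum_{i=1}^p(1-x_i)$ and $u=1-x_1$. Since $\Psi_k(x_1)=1/(1+\me u)$ for $k<p$,
\[
(1+\me u)L(S(x))=1+\mu\sum_{i=2}^p(1-x_i)+\big[\me+\mu\{(p-1)\me+\alpha_p\}\big]u .
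\]
The square bracket equals $b\mu+\mu(1-b)=\mu$. So the negative multinomial pgf $L^{-r}$ solves Eq.~\eqref{eq:fixed}, and $(\mu,\ba)$ is realized. When also $\alpha_p=\me$, this is a negative binomial autoregression \cite{GL19} with equal coefficients.
\end{example}

\section{Stochastic properties of the Geo-INAR(2) process}\label{sec:prop}

The moments and transition probabilities have the same simple form as at order one.

\begin{proposition}\label{prop:basic}
Let $\{X_t\}$ be a Geo-INAR(2) process.
\begin{enumerate}
\item[i.] $E(X_t\mid X_{t-1},X_{t-2})=\alpha_1X_{t-1}+\alpha_2X_{t-2}+\me$.
\item[ii.] $\Var(X_t\mid X_{t-1},X_{t-2})=\sum_{k=1}^2\alpha_k(1-\alpha_k+2\nu_k)X_{t-k}+\me(1+\me)$.
\item[iii.] The autocorrelations satisfy $\rho_1=\rho$ and $\rho_h=\alpha_1\rho_{h-1}+\alpha_2\rho_{h-2}$ for $h\ge2$.
\item[iv.] Given $X_{t-1}=x_1$ and $X_{t-2}=x_2$, the distribution of $X_t$ is the convolution of $\NB(1,\me)$, $B_1^{x_1}$ and $B_2^{x_2}$. Here, with $\pi_k=\alpha_k/(1+\nu_k)$, we have $B_k^x(0)=(1-\pi_k)^x$ and
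\[
B_k^x(i)=\sum_{l=1}^{\min(x,i)}\binom xl\pi_k^l(1-\pi_k)^{x-l}\binom{i-1}{l-1}\frac{\nu_k^{\,i-l}}{(1+\nu_k)^i},\qquad i\ge1 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Items i and ii follow from the conditional independence of the terms in Eq.~\eqref{eq:process}. Item iii consists of the Yule--Walker equations implied by item i and the Markov property. For item iv, condition on the number $l$ of positive counting variables, as in \cite[Lemma 3.1]{Bouzar23}.
\end{proof}

Two consecutive observations have the same distribution as in the Geo-INAR(1) process with coefficient $\rho$. Together with item iv, this gives the exact stationary likelihood in closed form. Each consecutive pair is exchangeable, but the time-reversibility of the first-order process \cite{GBO} is usually lost.

\begin{proposition}
The Geo-INAR(2) process is time-reversible if and only if $\me=\alpha_1$.
\end{proposition}

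\begin{proof}
A stationary second-order Markov chain is reversible exactly when $(X_t,X_{t-1},X_{t-2})$ and its reversal have the same distribution. The pgf of this triple is $1/D_3$, where
\[
D_3(x,y,z)=(1+\me u)\,D\big(y\Psi_1(x),z\Psi_2(x)\big),\qquad u=1-x .
\]
This is affine in $z$, so reversibility requires it to be affine in $x$. The coefficient of $yz$ is
\[
\mu\eta\,\frac{(1+\eta u)\big(1+(\me-\alpha_2)u\big)}{1+\nu_1u}.
\]
If $\eta\ne0$, this is affine only when $\nu_1\in\{\eta,\me-\alpha_2\}$. But Eq.~\eqref{eq:ids} gives $\nu_1-\eta=\alpha_1>0$ and $\nu_1-(\me-\alpha_2)=\alpha_2(1+\eta)>0$. Hence $\eta=0$, which means $\me=\alpha_1$. In that case
$D_3=1+\mu[3-x-y-z+(\me-\alpha_2)(1-x)(1-z)]$, which is symmetric in $x$ and $z$.
\end{proof}

\section{Limits on the order and on the mean}\label{sec:limits}

Our main result says that, apart from exceptional parameters, Example \ref{ex:one} and Proposition \ref{prop:two} exhaust what linear fractional operators can do.

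\begin{theorem}\label{thm:main}
For every finite set $A$ of at least two lags there is a nonzero real polynomial $R_A$ such that the following holds whenever $R_A(\mu,\ba)\neq0$.
\begin{enumerate}
\item[i.] If $A$ is not of the form $\{d,2d\}$, then no linear fractional operators realize $(\mu,\ba)$.
\item[ii.] If $A=\{d,2d\}$, then linear fractional operators realizing $(\mu,\ba)$ exist if and only if $\me\ge\alpha_d\alpha_{2d}$. They are then unique, and are given by Eq.~\eqref{eq:nu} with the indices $1,2$ replaced by $d,2d$.
\end{enumerate}
In particular, these statements hold on an open dense set of parameters of full Lebesgue measure.
\end{theorem}

The obstruction depends on the position of the lags and not only on their number: the sets $\{1,3\}$, $\{2,3\}$ and $\{1,12\}$ all fall under item i. Example \ref{ex:special} shows that the condition $R_A\ne0$ cannot be dropped from item i for $A=\{1,\dots,p\}$, for any $p\ge3$.

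\begin{remark}
The proof does not give $R_A$ explicitly, and we do not classify the exceptional solutions. Remark \ref{rem:ext} extends item i to some other classes of operators, including Poisson thinning. The theorem makes no claim about arbitrary operators.
\end{remark}

The condition $\me\ge\alpha_1\alpha_2$ has no counterpart at order one. The next result shows that no choice of operators removes it, and limits how far it could be relaxed.

\begin{proposition}\label{prop:lower}
Let $A=\{1,2\}$ and $\rho=\alpha_1/(1-\alpha_2)$, and let the counting distributions be arbitrary.
\begin{enumerate}
\item[i.] If the operators realize $(\mu,\ba)$, then
\[
\me\ge\frac{\alpha_1\alpha_2}{1+\alpha_2/\rho}.
\]
\item[ii.] Let $N=\big\lceil\sqrt{2\log(\alpha_1\alpha_2)/\log\alpha_2}\,\big\rceil$. For every innovation distribution, $E(s^{X_t})=\infty$ at $s=\alpha_1^{-1}\alpha_2^{-2N}$. In particular, the marginals are never Poisson, and $\NB(r,\mu)$ marginals require $\mu>\alpha_1\alpha_2^{2N}$.
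\end{enumerate}
\end{proposition}

By item i, the threshold of Proposition \ref{prop:two} is optimal among all operators up to a factor $2$ when $\alpha_2\le\rho$, and up to a factor tending to $1$ as $\alpha_2/\rho\to0$. Item ii concerns the opposite regime. As $\alpha_1\to0$ with $\alpha_2$ fixed, it gives $\me\ge\alpha_1\exp\{-O(\sqrt{\log(1/\alpha_1)})\}$, so the exponent of $\alpha_1$ in the threshold cannot be improved.

\appendix
\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We may assume that $\gcd A=1$. Let $q=|A|\ge2$. We first write Eq.~\eqref{eq:realize} as a system of polynomial equations in the operator parameters. We then show that, for $A\neq\{1,2\}$, this system has no \emph{complex} solution when $(\mu,\ba)$ lies in a certain open set. The Nullstellensatz extends this conclusion to all parameters off a hypersurface.

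Consider operators $\LF(\alpha_k,\nu_k)$, and put
\[
\kappa=1/\mu,\qquad c_k=\nu_k/\mu,\qquad f_k(w)=\frac{\alpha_kw}{1-c_kw},\qquad x\oplus y=x+y+\kappa xy,
\]
with $f_k\equiv0$ for every integer $k\notin A$. Then $\Psi_k(1+\kappa w)=1+\kappa f_k(w)$. In terms of $z=\mu(s-1)$ and $w_n=\mu(F_n-1)$, the recursion of Lemma \ref{lem:product} reads
\begin{equation}\label{eq:w}
w_0=z,\qquad w_n=\bigoplus_{k\in A,\ k\le n}f_k(w_{n-k})\quad(n\ge1),
\end{equation}
where an empty sum is $0$. Equivalently, $w_n$ is the first coordinate of $\cS^n(z,0,\dots,0)$, where
\[
\cS(x)=\big(x_2\oplus f_1(x_1),\dots,x_p\oplus f_{p-1}(x_1),f_p(x_1)\big).
\]
Define
\[
H(x)=\sum_{n\ge0}\phi(\cS^n(x)),\qquad \phi(x)=\log(1-bx_1).
\]
From now on $\kappa$, $c=(c_k)_{k\in A}$ and $\ba$ may be complex, subject only to $\sum_k|\alpha_k|<1$.

\begin{lemma}\label{lem:H}
The series $H$ converges uniformly near $x=0$, locally uniformly in $(\kappa,\ba,c)$, and is jointly holomorphic in $x$ and the parameters. The same holds if $\phi$ is replaced by any function that vanishes at $x=0$ and is holomorphic in $x$ and in further parameters. Each Taylor coefficient of $H$ at $x=0$ is a quotient of a polynomial in $(\kappa,\ba,c)$ by a polynomial in $\ba$, both over $\mathbb Q$, and the denominator does not vanish when $\sum_k|\alpha_k|<1$.
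\end{lemma}

\begin{proof}
The derivative of $\cS$ at its fixed point $0$ is the matrix $M$ of Eq.~\eqref{eq:M}, whose spectral radius is less than $1$. In a suitable norm we therefore have $\|\cS(x)\|\le\vartheta\|x\|$ with $\vartheta<1$, for small $x$ and all parameters near a given value. This proves the first two assertions.

Let $\cS^*$ be the map $g\mapsto g\circ\cS$ on the polynomials without constant term, modulo terms of degree greater than a fixed integer. Its matrix entries are integer polynomials in $(\kappa,\ba,c)$. It is block triangular with respect to degree, and its diagonal blocks depend only on $M$. Their eigenvalues are products of eigenvalues of $M$. Thus $\det(I-\cS^*)$ is a polynomial in $\ba$ alone, and is nonzero when $\sum_k|\alpha_k|<1$. Since $H=\phi+H\circ\cS$, Cramer's rule gives the last assertion.
\end{proof}

By the identity theorem, Eq.~\eqref{eq:realize} implies that
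\begin{equation}\label{eq:E}
H(z,0,\dots,0)=\sum_{n\ge0}\log(1-bw_n(z))=\log(1-z)\qquad\text{near }z=0 .
\end{equation}
We regard this as an equation for $c$. To study it under weak dependence, substitute
\[
\alpha_k=\delta\beta_k,\qquad c_k=1-\delta\gamma_k,\qquad z=\frac{T}{T-\delta},
\]
and let $B=\sum_k\beta_k$. Then
\[
f_k(z)=h_k(T):=-\frac{\beta_kT}{1-\gamma_kT},\qquad \frac{1-z}{1-bz}=\frac1{1-BT},
\]
with $h_k\equiv0$ for $k\notin A$. Since $H=\phi+H\circ\cS$, for $\delta\neq0$ Eq.~\eqref{eq:E} is equivalent to
\begin{equation}\label{eq:E2}
H\big(h_1(T),\dots,h_p(T)\big)+\log(1-BT)=0\qquad\text{near }T=0 .
\end{equation}
Write $\omega=(\kappa,\delta,\beta)$ and $\omega_0=(0,0,\bm1)$. The Taylor coefficients of the left side of Eq.~\eqref{eq:E2} are holomorphic in $(\omega,\gamma)$ for $\omega$ near $\omega_0$, including at $\delta=0$. They are real for real arguments.

\begin{lemma}\label{lem:branches}
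There is a neighborhood $\Omega$ of $\omega_0$ and, for each bijection $\sigma:A\to\{1,\dots,q\}$, a holomorphic map $\gamma^\sigma:\Omega\to\mathbb C^A$ with the following properties. We have $\gamma^\sigma_k(\omega_0)=\sigma(k)$, and $\gamma^\sigma(\omega)$ is real for real $\omega$. For $\omega\in\Omega$, every solution $\gamma\in\mathbb C^A$ of Eq.~\eqref{eq:E2} equals $\gamma^\sigma(\omega)$ for some $\sigma$.
\end{lemma}

\begin{proof}
When $\ba=0$, the map $\cS$ is a shift and $H(x)=\sum_k\log(1-x_k)$. So at $\omega_0$, Eq.~\eqref{eq:E2} says that
\[
(1-qT)\prod_{k\in A}\frac{1-(\gamma_k-1)T}{1-\gamma_kT}=1 .
\]
With $Q(y)=\prod_k(y-\gamma_k)$, this is $(y-q)Q(y+1)=yQ(y)$. One solution is $\prod_{i=1}^q(y-i)$. The ratio of two solutions is a periodic rational function, hence a constant. Thus the solutions at $\omega_0$ are exactly the bijections $\gamma=\sigma$.

At $\omega_0$, the coefficient of $T^n$ in Eq.~\eqref{eq:E2} is $n^{-1}\big[\sum_k\{\gamma_k^n-(\gamma_k-1)^n\}-q^n\big]$. The coefficients of $T^2,\dots,T^{q+1}$ therefore have, at $\gamma=\sigma$, the Jacobian matrix
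\[
\big(\sigma(k)^n-(\sigma(k)-1)^n\big)_{1\le n\le q,\ k\in A}.
\]
A linear relation among its rows is a polynomial $V$ of degree at most $q$ with $V(0)=0$ and $V(i)=V(i-1)$ for $1\le i\le q$. Such a polynomial is zero, so the matrix is invertible. By the implicit function theorem, for $\omega$ near $\omega_0$ these $q$ coefficients have exactly one common zero $\gamma^\sigma(\omega)$ in a small open ball $U_\sigma$ centered at $\sigma$. It is holomorphic in $\omega$. By uniqueness and complex conjugation, it is real for real $\omega$.

It remains to exclude a sequence $\omega\to\omega_0$ with solutions $\gamma\notin\bigcup_\sigma U_\sigma$. A bounded subsequence would accumulate at a solution for $\omega_0$ outside these balls, which is impossible. So suppose that $\Gamma=\max_k|\gamma_k|\to\infty$. Along a subsequence, $\gamma/\Gamma\to\tilde\gamma$ with $\max_k|\tilde\gamma_k|=1$.

Let $\tilde\cS(x)=\Gamma\cS(x/\Gamma)$. This is the map $\cS$ with parameters $(\kappa/\Gamma,\ba,c/\Gamma)$, and these parameters tend to zero. We have
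\[
\Gamma H(x/\Gamma)=\sum_{n\ge0}\Gamma\log\big(1-b\,\tilde\cS^n(x)_1/\Gamma\big).
\]
The function $\tau^{-1}\log(1-b\tau x_1)$ is holomorphic at $\tau=0$. By Lemma \ref{lem:H}, it follows that $\Gamma H(x/\Gamma)\to-\sum_kx_k$ uniformly near $x=0$. Now replace $T$ by $T/\Gamma$ in Eq.~\eqref{eq:E2}, multiply by $\Gamma$, and pass to the limit in each Taylor coefficient. We obtain
\[
\sum_{k\in A}\frac{T}{1-\tilde\gamma_kT}=qT .
\]
Thus $\sum_k\tilde\gamma_k^n=0$ for all $n\ge1$. This forces $\tilde\gamma=0$, a contradiction.
\end{proof}

Lemma \ref{lem:branches} reduces the search for complex solutions to $q!$ candidates, which are real at real parameters. We now test them at $\kappa=0$, where $\oplus$ is ordinary addition.

Suppose that $\kappa=0$ and that $\alpha_k,c_k>0$ for $k\in A$. Each $f_k$ with $k\in A$ then maps the upper half-plane into itself, and maps $(-\infty,0]$ into itself. So each $w_n$ is either identically zero or a real rational function with the same two properties. Such a function has only real simple poles, with negative residues, and is strictly increasing between them. In particular, poles cannot cancel in Eq.~\eqref{eq:w}. As $f_k(\infty)=-\alpha_k/c_k$ is finite, we have:
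\begin{enumerate}
\item[(P1)] $w_n$ tends to $+\infty$ on the left of each of its poles, and to $-\infty$ on the right;
\item[(P2)] $w_n$ has a pole at $z\in\mathbb R$ if and only if $w_{n-k}(z)=1/c_k$ for some $k\in A$ with $k\le n$.
\end{enumerate}

The proof of the next lemma uses the rational case of the exponential representation of functions mapping the upper half-plane into itself \cite{AD}.

\begin{lemma}\label{lem:tile}
Suppose that $\kappa=0$, that $\alpha_k,c_k>0$ for $k\in A$, and that Eq.~\eqref{eq:E} holds. Then the open sets
\[
I_n=\{z>0:\ 1/b<w_n(z)<\infty\},\qquad n\ge0,
\]
are pairwise disjoint, and they cover almost all of $(1,\infty)$.
\end{lemma}

\begin{proof}
The zeros and poles of $1-bw_n$ are simple and positive. They alternate, starting with a zero. So $I_n$ is a finite union of intervals $(l_i,l_i')$, each running from a zero to the next pole or to $\infty$, and $1-bw_n(z)=\prod_i(1-z/l_i)/(1-z/l_i')$. Near $z=0$ this gives
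\[
-\log(1-bw_n(z))=\sum_{m\ge1}z^m\int_{I_n}x^{-m-1}\,dx .
\]
Let $N(x)$ be the number of indices $n$ with $x\in I_n$. Comparing Taylor coefficients in Eq.~\eqref{eq:E} and substituting $x=1/t$, we find that
\[
\int_0^\infty N(1/t)\,t^{m-1}\,dt=\frac1m,\qquad m\ge1 .
\]
The uniform distribution on $(0,1)$ is determined by its moments. Hence $N$ equals the indicator of $(1,\infty)$ almost everywhere. Since the sets $I_n$ are open, they are disjoint.
\end{proof}

The following lemma is the central step, and the only one in which the position of the lags matters.

\begin{lemma}\label{lem:gap}
Let $\sigma:A\to\{1,\dots,q\}$ be a bijection and let $j=\sigma^{-1}(1)$. Exclude the case in which $A=\{1,2\}$ and $j=1$. Then, for all sufficiently small $\delta>0$, the vector $\gamma^\sigma(0,\delta,\bm1)$ does not solve Eq.~\eqref{eq:E2} at $\omega=(0,\delta,\bm1)$.
\end{lemma}

\begin{proof}
Here $\kappa=0$, $\alpha_k=\delta$, $b=1-q\delta$ and $c_k=1-\delta\gamma_k$, where $\gamma_k$ is real and tends to $\sigma(k)$ as $\delta\to0$. Put $z_*=1/c_j$. For small $\delta$, all $c_k$ are positive, and
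\[
1<z_*<1/b<5/4,\qquad z_*<1/c_k\quad(k\in A,\ k\ne j).
\]
Suppose that Eq.~\eqref{eq:E2}, and hence Eq.~\eqref{eq:E}, holds. We shall find an interval to the right of $z_*$ that meets no $I_n$, contradicting Lemma \ref{lem:tile}.

\smallskip
\noindent\emph{Step 1. There is $z_1\in I_{2j}$ such that $w_n(z_1)$ is finite and less than $z_*$ for all $n\neq2j$.}

For $k\in A$ and small $\delta$ we have
\begin{equation}\label{eq:scale}
f_k\Big(\frac1{1-\delta y}\Big)=\frac1{\gamma_k-y},\qquad\quad
|f_k(w)|\le C\delta\quad\text{for real $w$ with }|w-1|\ge\tfrac1{20},
\end{equation}
where $C$ is an absolute constant. Take $z=1/(1-\delta y)$ with $|y|\le1/4$. For $k\ne j$ we have $f_k(z)\le4/7+o(1)$, because $\sigma(k)\ge2$. Induction on $n$ gives $w_n(z)=f_n(z)+O(\delta)$ for $1\le n\le j$. Thus $w_j(z)$ is continuous in $y$ and converges uniformly to $1/(1-y)$. We can therefore choose $y=y(\delta)\to0$ such that the corresponding point $z_1$ satisfies $w_j(z_1)=1/(1-\delta/4)$.

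At $z_1$, both $w_0$ and $w_j$ are less than $z_*$. Moreover, for $k\in A$,
\[
f_k(w_0)\to\frac1{\sigma(k)},\qquad f_k(w_j)\to\frac1{\sigma(k)-1/4}.
\]
The contribution of $w_0$ and $w_j$ to $w_n$ in Eq.~\eqref{eq:w} is $f_n(w_0)+f_{n-j}(w_j)$. For $n=2j$ it is at least $4/3-o(1)$. For $n\notin\{0,j,2j\}$, the indices $n$ and $n-j$ are distinct and differ from $j$, so the contribution is at most
\[
\max\Big\{\frac12+\frac4{11},\ \frac13+\frac47\Big\}+o(1)=\frac{19}{21}+o(1),
\]
uniformly in $n$. It follows by induction on $n$ that, for small $\delta$,
\[
w_{2j}(z_1)\ge\tfrac54,\qquad w_n(z_1)\le\tfrac{19}{20}\quad(n\notin\{0,j,2j\}),
\]
with all values finite. Indeed, by Eq.~\eqref{eq:scale} and the induction hypothesis, the remaining terms of Eq.~\eqref{eq:w} have total absolute value at most $qC\delta$. This proves the claim.

\smallskip
\noindent\emph{Step 2. There is a pole $\zeta>0$ of $w_{2j}$ such that $w_j(\zeta)=z_*$, while $w_n(\zeta)$ is finite and less than $z_*$ for all $n\notin\{j,2j\}$.}

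Let $\zeta$ be the right endpoint of the component of $I_{2j}$ containing $z_1$. No $w_n$ with $n\ne2j$ has a pole in $(z_1,\zeta]$, since otherwise $I_n$ would meet $I_{2j}$ by (P1). By (P2), $w_j$ has a pole at $z_*$. Hence $\zeta<z_*$, and $\zeta$ is a pole of $w_{2j}$.

Let $n\notin\{j,2j\}$. If $w_n$ took the value $z_*$ in $(z_1,\zeta]$, then $w_{n+j}$ would have a pole there by (P2), although $n+j\ne2j$. So $w_n(\zeta)<z_*$ by continuity. Finally, (P2) gives $k\in A$ with $w_{2j-k}(\zeta)=1/c_k\ge z_*$. This is possible only for $k=j$.

\smallskip
\noindent\emph{Step 3. Comparison of two orbits through $z_*$.}

For $n\ge0$ let
\[
a_n=\lim_{z\downarrow\zeta}w_{n+j}(z),\qquad a_n'=\lim_{z\downarrow z_*}w_n(z).
\]
Then $a_0=a_0'=z_*$ and $a_j=a_j'=-\infty$. For $k\in A$, the function $f_k$ is finite, continuous and strictly increasing on $[-\infty,z_*)$, and also on $[-\infty,z_*]$ if $k\ne j$. For $n\notin\{0,j\}$, Step 2 gives $-\infty<a_n<z_*$ and
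\[
a_n=\sum_{k\in A,\ k\le n}f_k(a_{n-k})+v_n,\qquad v_n=\sum_{i=0}^{j-1}f_{n+j-i}\big(w_i(\zeta)\big).
\]
For $0\le i<j$, induction in Eq.~\eqref{eq:w} shows that $0\le w_i(\zeta)<z_*$, and that $w_i(\zeta)>0$ if $i=0$ or $i\in A$. Hence $v_n\ge0$. The singular term $f_j(a_0)$ would occur only at $n=j$. So another induction gives
\[
-\infty<a_n'=\sum_{k\in A,\ k\le n}f_k(a_{n-k}')\le a_n-v_n,\qquad n\notin\{0,j\}.
\]

We claim that $v_n>0$ for some $n\notin\{0,j\}$. If $A$ has an element $i<j$, then $v_i\ge f_j(w_i(\zeta))>0$. Otherwise $j=\min A$. In that case $A$ has an element $k\notin\{j,2j\}$, because $A=\{j,2j\}$ together with $\gcd A=1$ is the excluded case. Then $v_{k-j}\ge f_k(\zeta)>0$, which proves the claim.

Thus the set $J=\{n\notin\{0,j\}:a_n'<a_n\}$ is not empty. By strict monotonicity, if $n\in J$, $k\in A$ and $n+k\ne j$, then $n+k\in J$. Taking $k=j$ gives an element of $J$ larger than $j$, to which any sum of elements of $A$ may be added. Since $\gcd A=1$, the set $J$ contains all integers from some $n_0>j$ onwards.

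\smallskip
\noindent\emph{Step 4. The uncovered interval.}

For all $z>z_*$ sufficiently close to $z_*$, the finitely many inequalities
\[
w_n(z)<1/b\quad(0\le n<n_0),\qquad w_n(z)<a_n\quad(n_0\le n<n_0+p)
\]
hold, since they hold strictly in the limit. For $n\ge n_0+p$, induction and monotonicity then give
\[
w_n(z)=\sum_{k\in A}f_k(w_{n-k}(z))\le\sum_{k\in A}f_k(a_{n-k})\le a_n .
\]
As $a_n<z_*<1/b$ for all $n\ge n_0$, such a point $z$ lies in no $I_n$. Since $z_*>1$, this contradicts Lemma \ref{lem:tile}.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:main}]
Fix $\delta>0$ so small that Lemma \ref{lem:gap} applies to every bijection that it does not exclude. For each such $\sigma$, some Taylor coefficient of the left side of Eq.~\eqref{eq:E2} is nonzero at $\omega=(0,\delta,\bm1)$, $\gamma=\gamma^\sigma(\omega)$. By continuity, it stays nonzero for nearby $\omega$. By Lemma \ref{lem:branches}, the point $(\kappa,\ba)=(0,\delta\bm1)$ therefore has a neighborhood $U$ in which Eq.~\eqref{eq:E} has
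\begin{itemize}
\item no solution $c\in\mathbb C^A$, if $A\ne\{1,2\}$;
\item at most one solution $c\in\mathbb C^A$, if $A=\{1,2\}$.
\end{itemize}

Choose a point of $U$ whose coordinates are positive and algebraically independent over $\mathbb Q$. If $A=\{1,2\}$, take $\kappa$ so small that $b\ge\kappa\alpha_1\alpha_2$. By Proposition \ref{prop:two}, the unique solution at this point is then
\[
c_1^*=\frac{b-\kappa\alpha_1\alpha_2}{1-\alpha_2},\qquad c_2^*=b .
\]

Let $K=\mathbb Q(\kappa,\ba)\subset\mathbb C$ be the field generated by the chosen point. By Lemma \ref{lem:H}, the Taylor coefficients $E_n$ of $H(z,0,\dots,0)-\log(1-z)$ belong to $K[c]$. Let $g=1$ if $A\ne\{1,2\}$, and let $g$ be either of $c_1-c_1^*$ and $c_2-c_2^*$ otherwise. Then $g$ vanishes at all common complex zeros of the $E_n$. By Hilbert's Nullstellensatz, there is an identity
\begin{equation}\label{eq:null}
g^m=\sum_{n=1}^{m'}Q_nE_n,\qquad Q_n\in K[c],
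\end{equation}
for some $m,m'\ge1$. By algebraic independence, Eq.~\eqref{eq:null} remains an identity when $\kappa$ and $\ba$ are regarded as indeterminates.

Let $R(\kappa,\ba)$ be a nonzero polynomial that is a common denominator of all the coefficients in the one or two identities so obtained. Wherever $R\ne0$, Eq.~\eqref{eq:null} can be evaluated, and it shows that every solution of Eq.~\eqref{eq:E} satisfies $g=0$. For $A\ne\{1,2\}$, this means that there is no solution. For $A=\{1,2\}$, it means that $\nu_k=\mu c_k^*$, which is Eq.~\eqref{eq:nu}. These values define operators if and only if $\me\ge\alpha_1\alpha_2$, and Proposition \ref{prop:two} then applies. The theorem follows with $R_A(\mu,\ba)=\mu^{\deg R}R(1/\mu,\ba)$.
\end{proof}

\begin{remark}\label{rem:ext}
Fix real analytic functions $\Lambda_k(x)=1+x+O(x^2)$. Item i of Theorem \ref{thm:main} also holds, with a polynomial depending on the $\Lambda_k$, for counting pgfs of the form
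\[
\Psi_k(s)=\Lambda_k\Big(\frac{\alpha_k(s-1)}{1-\nu_k(s-1)}\Big).
\]
The choice $\Lambda_k(x)=e^x$ gives Poisson and P\'olya--Aeppli counting variables. In the proof, $f_k$ is replaced by $\kappa^{-1}\{\Lambda_k(\kappa f_k)-1\}$, and likewise $h_k$. This expression is holomorphic in $\kappa$, reduces to $f_k$ at $\kappa=0$, and rescales as required in Lemma \ref{lem:branches}. The only other change is to replace $\mathbb Q$ by the countable field generated by the Taylor coefficients of the $\Lambda_k$.
\end{remark}

\subsection{Proof of Proposition \ref{prop:lower}}

\begin{proof}
i. The variable $Z_t=X_t-\alpha_1X_{t-1}-\alpha_2X_{t-2}-r\me$ has conditional mean zero given the past. It has finite variance because $X_t$ does. The Yule--Walker equations give $\rho_1=\rho$ and
\[
\Var(Z_t)=r\mu(1+\mu)(1-\rho^2)(1-\alpha_2^2).
\]
An integer-valued variable satisfies $E(G_k^2)\ge E(G_k)$, so $\Var(G_k)\ge\alpha_k(1-\alpha_k)$. Conditioning on the past, we obtain
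\[
\Var(Z_t)=r\mu\{\Var(G_1)+\Var(G_2)\}+rb\mu(1+b\mu)\ge r\mu\,(1-\alpha_1^2-\alpha_2^2+b^2\mu).
\]
From $b=(1-\rho)(1-\alpha_2)$ and $\alpha_1=\rho(1-\alpha_2)$ we have
\[
(1-\rho^2)(1-\alpha_2^2)=b^2+2b(\rho+\alpha_2)=1-\alpha_1^2-\alpha_2^2-2\alpha_1\alpha_2\rho .
\]
Combining the three displays gives $b\mu(\rho+\alpha_2)\ge\alpha_1\alpha_2\rho$, which is the stated bound.

\smallskip
ii. Let $s=\alpha_1^{-1}\alpha_2^{-2N}$, and write $F_n=F_n(s)\in[1,\infty]$. Eq.~\eqref{eq:onestep} also holds for $x\in[1,\infty]^p$, where all its factors are at least $1$. Iterating it gives $E(s^{X_t})\ge\Psi_\varepsilon(F_n)$ for every $n$. The innovations are not identically zero, so it suffices to prove that $F_n\to\infty$.

For $x\ge1$, convexity gives $\Psi_k(x)\ge1+\alpha_k(x-1)\ge\max(1,\alpha_kx)$. Thus
\[
F_n\ge\max(1,\alpha_1F_{n-1})\,\max(1,\alpha_2F_{n-2}),\qquad n\ge1.
\]
In particular $F_{2i}\ge\alpha_2^is$. For $0\le i<N$ it follows that
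\[
F_{2i+1}\ge\alpha_1\alpha_2^{i+1}s\,F_{2i-1}\ge\alpha_2^{-N}F_{2i-1}.
\]
By the choice of $N$, we get $F_{2N-1}\ge\alpha_2^{-N^2}\ge(\alpha_1\alpha_2)^{-2}$, and then $F_{2N}\ge\alpha_1^{-1}\alpha_2^{-2}$. The numbers $W_n=\alpha_1\alpha_2F_n$ therefore satisfy $W_{2N-1}>1$, $W_{2N}>1$ and $W_n\ge W_{n-1}W_{n-2}$. Hence $F_n\to\infty$.

A Poisson pgf is finite everywhere, so the marginals are not Poisson. The $\NB(r,\mu)$ pgf is finite on $[0,1+1/\mu)$, so such marginals require $1+1/\mu\le s$. This gives $\mu>\alpha_1\alpha_2^{2N}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{GBO} M. B. Guerrero, W. Barreto-Souza and H. Ombao. Integer-valued autoregressive process with flexible marginal and innovation distributions. arXiv:2004.08667, 2020. Published, with a revised title, in \emph{Stochastic Models} 38, 2022.

\bibitem{Bouzar23} N. Bouzar. On the novel geometric and negative binomial INAR(1) processes. arXiv:2309.02664, 2023.

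\bibitem{AB94} E.-E. A. A. Aly and N. Bouzar. Explicit stationary distributions for some Galton--Watson processes with immigration. \emph{Communications in Statistics. Stochastic Models} 10, 1994.

\bibitem{WB} R. L. Wolpert and L. D. Brown. Markov infinitely-divisible stationary time-reversible integer-valued processes. arXiv:2105.14591, 2021.

\bibitem{LuSun} Y. Lu and W. Sun. Linear type conditional specifications for multivariate count variables. arXiv:2502.20227, 2025.

\bibitem{Ristic09} M. M. Risti\'c, H. S. Bakouch and A. S. Nasti\'c. A new geometric first-order integer-valued autoregressive (NGINAR(1)) process. \emph{Journal of Statistical Planning and Inference} 139, 2009.

\bibitem{AB17} E.-E. A. A. Aly and N. Bouzar. Expectation thinning operators based on linear fractional probability generating functions. arXiv:1709.03129, 2017.

\bibitem{DuLi} J.-G. Du and Y. Li. The integer-valued autoregressive (INAR($p$)) model. \emph{Journal of Time Series Analysis} 12, 1991.

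\bibitem{Latour} A. Latour. Existence and stochastic structure of a non-negative integer-valued autoregressive process. \emph{Journal of Time Series Analysis} 19, 1998.

\bibitem{Joe19} H. Joe. Likelihood inference for generalized integer autoregressive time series models. \emph{Econometrics} 7, 2019.

\bibitem{KC} P. Kaur and P. F. Craigmile. Statistical inference for generalized integer autoregressive processes. arXiv:2402.02664, 2024.

\bibitem{KongLund} J. Kong and R. Lund. Poisson count time series. arXiv:2310.10798, 2023.

\bibitem{SW} A. Silbernagel and C. H. Wei\ss. INARMA models for count random fields -- a survey. arXiv:2605.26888, 2026.

\bibitem{AA90} A. A. Alzaid and M. Al-Osh. An integer-valued $p$th-order autoregressive structure (INAR($p$)) process. \emph{Journal of Applied Probability} 27, 1990.

\bibitem{ZhuJoe} R. Zhu and H. Joe. Modelling count data time series with Markov processes based on binomial thinning. \emph{Journal of Time Series Analysis} 27, 2006.

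\bibitem{Weiss08} C. H. Wei\ss. The combined INAR($p$) models for time series of counts. \emph{Statistics \& Probability Letters} 78, 2008.

\bibitem{Nastic12} A. S. Nasti\'c, M. M. Risti\'c and H. S. Bakouch. A combined geometric INAR($p$) model based on negative binomial thinning. \emph{Mathematical and Computer Modelling} 55, 2012.

\bibitem{GL19} C. Gouri\'eroux and Y. Lu. Negative binomial autoregressive process with stochastic intensity. \emph{Journal of Time Series Analysis} 40, 2019.

\bibitem{AD} N. Aronszajn and W. F. Donoghue. On exponential representations of analytic functions in the upper half-plane with positive imaginary part. \emph{Journal d'Analyse Math\'ematique} 5, 1956.

\end{thebibliography}

\end{document}
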